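# A Stability Analysis of Maximal Matching Switching with Speedup Below Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much speedup an $N\times N$ crossbar switch needs if every maximal matching scheduler is to be stable under uniform Bernoulli traffic, independent across inputs and time slots. For each speedup $1\le s<2$, each load $s/2<\lambda<1$, and all sufficiently large $N$, we construct a maximal matching policy under which a positive fraction of the traffic accumulates at the inputs. Combined with a known sufficient condition, this shows that all maximal matching policies are stable at all switch sizes if and only if $\lambda\le s/2$. The familiar 50% throughput guarantee is therefore sharp even for uniform independent traffic. At speedup 1, instability also occurs under a policy that depends only on the current queue lengths.

## 1 Introduction

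A crossbar switch moves cells from input ports to output ports in rounds. In one round each port takes part in at most one transfer, so the transfers form a matching. A combined input-output queued (CIOQ) switch has buffers on both sides of the crossbar and performs an average of $s$ rounds per time slot, where $s$ is the *speedup*. Speedup is costly, and so is the computation of good matchings. This has motivated guarantees that assume only that each matching is maximal.

Dai and Prabhakar [3] showed that speedup 2 gives 100% throughput with any maximal matching policy. Without speedup, the corresponding guarantee is stability at loads below $1/2$, where the average delay is also bounded independently of the switch size [5, 9]. Backlog bounds at speedup 2 were proved in [7] and [11], the latter giving a factor of 5 relative to an output queued switch. For large switches under uniform Bernoulli traffic, Cogill and Lall [2] obtained a factor of $3\frac13$ at speedup 3, decreasing to 2 as the speedup grows.

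The known examples showing that speedup 2 is needed use specially constructed traffic. Mneimneh and Siu [8] proved its necessity with adversarial arrival patterns. Chaporkar, Kar, Luo and Sarkar [1] proved that the guarantees for maximal scheduling are tight by choosing the arrivals together with the schedule. Keslassy, Zhang-Shen and McKeown [6] showed that maximum size matching can be unstable under Bernoulli arrivals, but with nonuniform rates.

There is reason to expect uniform independent traffic to behave better. To starve the queue from input $i$ to output $j$, a scheduler must keep one of these two ports busy with other cells. Near load $1/2$ there are barely enough such cells, so the two ports must almost never be busy together. With independent arrivals, however, they often receive cells in the same slot. If the ports at the other ends of those cells have nothing else to do, maximality forces both $i$ and $j$ to be matched. We will see that independence raises the guaranteed load of a $2\times2$ switch from $2/3$ to $3-\sqrt5$. A related effect for longest-queue-first scheduling was found by Dimakis and Walrand [4].

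In this paper we ask whether, in the traffic model of [2], some fixed speedup below 2 is enough for all maximal matching policies. We show that none is. For $1\le s<2$, the load up to which all these policies are stable tends to $s/2$ as $N$ grows. To our knowledge, this is the first proof that the guarantee is sharp under uniform independent arrivals. The construction also covers rectangular switches and nonuniform traffic, provided that all rates are within a constant factor of $1/N$ and the least input load plus the least output load exceeds $s$ by a fixed margin. It is a worst-case construction for very large switches, and makes no claim about any particular practical scheduler.

## 2 Preliminaries

### 2.1 Maximal Size Matchings

For ports $v,w$ on opposite sides of the switch, the *queue* $vw$ consists of the cells waiting at the input for transfer between them. A matching is a set of nonempty queues, no two of which share a port. It is *maximal* if no nonempty queue can be added.

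We use two properties. First, every nonempty queue shares a port with some queue of a maximal matching. Second, every matching extends to a maximal one, so a scheduler may impose any compatible set of transfers.

### 2.2 The Switch Model

We allow different numbers of inputs and outputs, and let $N$ be the larger number. Under *Bernoulli traffic*, input $i$ receives at most one cell per slot, and receives a cell for output $j$ with probability $\lambda_{ij}$. Arrivals are independent across inputs and slots. The load $\lambda_v$ of port $v$ is the total rate of its queues. We always assume that the traffic is *admissible*, meaning that $\lambda_v<1$ for all $v$. *Uniform traffic with load $\lambda$* refers to an $N\times N$ switch with $\lambda_{ij}=\lambda/N$.

With speedup $s\ge1$, the first $\ell$ slots contain $\lfloor s\ell\rfloor$ rounds. As in [2], arrivals join their queues at the end of the slot. We measure time in rounds, and write
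$$p_{vw}=\lambda_{vw}/s,\qquad p_v=\lambda_v/s$$
for the rates per round. The number of slots ending in any $t$ consecutive rounds is within 1 of $t/s$.

Let $X_{vw}(t)$ be the length of queue $vw$ after $t$ rounds, and let $|X(t)|$ be the sum of these lengths. A *maximal matching policy* selects a maximal matching in every round, using only the past. It is *stable* if, from every initial state,
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}E|X(u)|<\infty .$$
Output buffers do not constrain the crossbar and only add to the backlog, so we do not track them.

The following sufficient condition is known; see [1, 9], and [5] for the quadratic function used below. We include a proof that covers fractional speedup.

**Lemma 1.** *If $\lambda_v+\lambda_w-\lambda_{vw}<s$ for every queue $vw$, then every maximal matching policy is stable.*

*Proof.* Let $x^\dagger_{vw}$ be the total length of the queues sharing a port with $vw$, including $vw$ itself. Let $h(x)=\sum x_{vw}x^\dagger_{vw}$, summed over all queues. Choose $L$ so that $L(\lambda_v+\lambda_w-\lambda_{vw})\le sL-2$ for all $vw$.

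A queue that starts a block of $L$ slots with more than $sL+1$ cells stays nonempty throughout the block. The queues counted by $x^\dagger_{vw}$ then lose at least $sL-1$ cells, so $x^\dagger_{vw}$ has expected change at most $-1$. The change in $h$ is $2\sum x_{vw}\Delta x^\dagger_{vw}$ plus a bounded term. Its expectation is therefore at most $B-2|x|$ for a constant $B$. Summing over blocks and using $h\ge0$ proves stability. ∎

Let $\lambda^*(N,s)$ be the largest number in $[0,1]$ such that, under uniform traffic with any smaller load, every maximal matching policy is stable. Lemma 1 gives $\lambda^*(N,1)\ge N/(2N-1)$. The next lemma, which is not needed later, shows that this inequality can be strict.

**Lemma 2.** $\lambda^*(2,1)=3-\sqrt5$.

*Proof.* Put $q=\lambda/2$, $M_1=\max(X_{11},X_{22})$ and $M_2=\max(X_{12},X_{21})$. In a nonempty switch, a maximal matching serves all nonempty queues of exactly one of these two pairs.

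Consider $L$ slots that begin with $M_1\ge3L$, and suppose the first pair is served in $D$ of them. A queue of that pair that starts with at least $L$ cells loses exactly $D$. One that starts with fewer ends with at most $2L\le M_1-D$. Hence $\Delta M_1\le\max(A_{11},A_{22})-D$, where $A_{ij}$ counts arrivals. Also, $\Delta M_2+(L-D)$ is at most the number of slots with an arrival to the second pair. Therefore
$$E[\Delta(M_1+M_2)]\le\big(q-(1-q)^2\big)L+O(\sqrt L).$$
The same holds if $M_2\ge3L$. When $q<(1-q)^2$, stability follows as in Lemma 1, using $h=(M_1+M_2)^2$ and large $L$.

When $q>(1-q)^2$, give priority to the second pair. Queue $11$ can then be served only after a slot with no arrival to that pair, so it grows linearly. The two cases meet at $\lambda=3-\sqrt5$. ∎

## 3 Main Result

We now show that the advantage seen in Lemma 2 disappears in large switches. We will (i) define a policy that operates in long cycles, (ii) show that its instructions can be carried out with high probability, and (iii) show that a fixed block of queues gains cells on average in each cycle.

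Fix an integer $C\ge1$ and a number $0<\delta<1$. Let $p_{\rm in}$ and $p_{\rm out}$ be the least values of $p_v$ over inputs and over outputs. We assume that
$$\frac1{CN}\le p_{vw}\le\frac CN\quad\text{for all queues }vw,\qquad p_{\rm in}+p_{\rm out}\ge1+\delta. \tag{1}$$
By admissibility, this forces $s<2$.

The idea is easiest to see when every port has rate $p>1/2$. A port occupied by a single queue for $L$ rounds collects about $pL$ other cells. With further arrivals, these keep it busy for about $pL/(1-p)>L$ more rounds, which it can spend occupying ports on the other side. Repeating this gives a cascade with geometrically more ports at each level.

The last level supplies ports that have cells for almost every partner. They prevent the forced simultaneous transfers described in the introduction, and so allow a whole block of queues to be starved. This block gains order $N$ cells per round, while driving the cascade costs it only a bounded number per round. Using one backlog to create another is familiar from unstable multiclass networks [10]. Here that mechanism is repeated across many time scales.

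We first define the constants. Let $R=\lceil11/\delta\rceil$. Give each input the *share* $\lfloor Rp_{\rm in}\rfloor-5$, and each output $R$ minus this number. The output share plus 5 is at most $R-Rp_{\rm in}+11\le Rp_{\rm out}$. Since all $p_v<1$ and the two shares sum to $R$, the share $a$ of any port $v$ satisfies
$$p_v\ge\frac{a+5}R,\qquad 5\le a\le R-5. \tag{2}$$

Let $n$ be the least positive multiple of $R$ with $e^{-2n/R^2}\le1/(960C^4R^3n)$, and put
$$k=\Big\lfloor\frac N{15C^3R^3n}\Big\rfloor,\qquad \sigma=4R^2,\qquad \gamma=\frac{k^2}{32CN},\qquad c=\frac1{32C(30C^3R^3n)^2}.$$
We assume $N\ge N_0:=9R^2/c$. Then $k\ge N/(30C^3R^3n)$, and so
$$k\ge\gamma\ge cN\ge9R^2,\qquad ke^{-2n/R^2}\le\gamma. \tag{3}$$
By (1) and (2), each side of the switch has at least $10N/(CR)\ge3k$ ports.

Starting from $7C^2nk$, apply the map $b\mapsto\lceil(1-1/R)b\rceil$ until the value is at most $2R$. Each application multiplies the value by at most $1-1/(2R)$. Listing the values as $b_0<\dots<b_m$, we have $m\ge1$ and
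$$b_0\le2R,\qquad b_g\ge\Big(1-\frac1R\Big)b_{g+1},\qquad b_m=7C^2nk,\qquad \sum_g b_g\le2Rb_m. \tag{4}$$

Finally, let $\tau$ be a multiple of $n$, which will be taken sufficiently large after everything else is fixed. Put
$$\tau_g=(RN)^{m-g}\tau,\qquad t_0=0,\qquad t_{g+1}=t_g+R\tau_g,\qquad T=Nt_{m+1}.$$
All these times are multiples of $\tau$, and $T/\tau$ does not depend on $\tau$.

**The bank.** Fix $k$ inputs and $k$ outputs, called *bank ports*. The $k^2$ queues between them are the *bank queues*. Let $\Phi$ be the least number of cells in any $(k-\sigma)\times(k-\sigma)$ sub-block of the bank.

The policy works in cycles of $T$ rounds. A cycle that starts with $\Phi\ge k^2T$ is a *main cycle*. The other cycles are described in the proof of Theorem 5.

At the start of a main cycle, every such sub-block contains a queue with at least $T$ cells. We can therefore greedily choose $\sigma$ bank queues with disjoint ends, each holding at least $T$ cells. These are the *seeds*. Bank ports that are not ends of seeds are *guards*.

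During the cycle, ports may become *active* or *tied*, as described next. A port outside the bank that is neither is *free*. Time is counted from the start of the cycle, and all labels are erased at its end.

**The cascade.** For $0\le g\le m$, at each of the times $t_g,\ t_g+\tau_g,\ t_g+2\tau_g,\dots$, we activate $b_g$ inputs and $b_g$ outputs at *level* $g$. Each stays active for $R$ *steps* of $\tau_g$ rounds and is then released. At any given time, arrivals are processed first, then releases, and then activations one at a time.

An active port with share $a$ is *charged* during its first $R-a-1$ steps and is *ripe* during the next $a$ steps. Each activation specifies a *charging queue*.

- At level 0, choose a seed with neither end active, and activate its end on the required side. The seed is the charging queue. There are enough seeds because $2Rb_0\le\sigma$.
- At level $g+1$, choose a ripe level-$g$ port $v$ on the opposite side that is not currently charging another port. Choose a free port $w$ with $X_{vw}\ge\tau_g/N$, and activate it with charging queue $vw$. We call $v$ its *parent*.

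From time $t_{m+1}$ on, the level-$m$ ports in their first ripe step are called *helpers*. There are always $b_m$ helpers on each side.

**The guards.** From time $t_{m+1}$ on, divide time into *frames* of $n$ rounds. A guard with share $a$ is *on duty* for $an/R$ rounds of each frame, the inputs first and the outputs afterwards. Thus in each round exactly one side is on duty.

At the end of each slot in a frame, examine the arrivals one input at a time. A cell is *eligible* if its queue joins a guard to a port that is currently free. The first $an/R$ eligible cells of each guard in each frame are *marked*. When a cell is marked, its free port becomes *tied* until that cell is sent.

**The matching.** In each round we apply the following rules in order. Rules 2–4 apply from time $t_{m+1}$ on. A port is *available* if it is free and has not yet been matched in the current round. Between rounds, every free port is available.

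1. Serve the charging queue of every port that is being charged.
2. Each guard on duty sends a cell marked in the previous frame, if it has one.
3. Match each remaining tied port to an unmatched helper with which it shares a nonempty queue.
4. Match each remaining helper $v$ to an available port $w$ with $X_{vw}\ge\tau/N$.
5. Extend the result to a maximal matching.

All unspecified choices are made in a fixed order. If an activation or a rule cannot be carried out, the cycle is *abandoned*, and any maximal matchings are used until it ends.

We record some facts that hold as long as the cycle has not been abandoned. A level-$g$ parent with share $a$ charges its child for $(a-1)\tau_{g+1}<\tau_g/N$ rounds. The parent stays active for a full step after it is ripe, so it is active throughout this period. Moreover, every charging queue, including a seed, holds enough cells at activation for all the charging it must do in the cycle. Rules 1 and 2 therefore select nonempty queues with disjoint ends. They leave the helpers unmatched, since level-$m$ ports have no children.

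A tied port is always matched by rule 2 or 3. Hence a marked cell leaves only by rule 2, and does so in the frame after it was marked, unless the cycle ends first. Each mark lasts at most $2n$ rounds, and each side has at most $2nk$ tied ports.

By (4), each side has at most $2R^2b_m$ active ports, and rule 4 uses at most $b_m$ free ports on each side. Thus, between rounds and during rules 1–4, the number of unavailable ports on either side is at most
$$k+2nk+(2R^2+1)b_m\le15C^2R^2nk\le\frac N{CR}.$$
It follows from (1) and (2) that, at these moments, every port $v$ with share $a$ satisfies
$$\sum_{w\text{ available}}p_{vw}\ge\frac{a+4}R. \tag{5}$$

Divide the cycle into consecutive *windows* of $\tau$ rounds. Call the cycle *regular* if, in every window, every queue $vw$ receives between $(1-1/R)p_{vw}\tau$ and $2p_{vw}\tau$ cells. The number of windows does not depend on $\tau$. By Chebyshev's inequality and a union bound, for large $\tau$ the conditional probability of an irregular cycle, given any past, is at most $\gamma/(4k)$.

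**Lemma 3.** *If $\tau$ is sufficiently large, a regular main cycle is never abandoned.*

*Proof.* We assume that all earlier instructions have been carried out and check the next one. Level-0 activations and rules 1, 2 and 5 are always possible. Three requirements remain.

*A parent can be found.* Consider a batch of level $g+1$ whose parents must come from the side with share $a$. From time $t_{g+1}$ on, this side has exactly $ab_g$ ripe level-$g$ ports. By (4), $ab_g\ge(a-1)b_{g+1}$. Their children are charged for $a-1$ steps, so at most $a-2$ earlier batches are still being charged. This leaves at least $b_{g+1}$ parents for the new batch.

*A ripe level-$g$ port $v$ has an available partner $w$ with $X_{vw}\ge\tau_g/N$.* Let $v$ have share $a$, and let $\theta\tau_g$ be the time since its activation, so that $R-a-1\le\theta\le R$. While $v$ was being charged, only its charging queue was served, and that queue held enough cells at activation. Thus, for every $w$,
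$$X_{vw}\ge(\text{arrivals to }vw\text{ since activation})-(\text{departures from }vw\text{ since charging ended}). \tag{6}$$

The complete windows since activation cover at least $(\theta-1)\tau_g$ rounds. Since charging ended, $v$ has sent or received at most $(\theta-R+a+1)\tau_g$ cells across the crossbar. Sum (6) over the ports $w$ that are now available. Using regularity, (5), and $(1-1/R)(a+4)\ge a+3$, we obtain
$$\sum_{w\text{ available}}X_{vw}\ge\Big(\frac{a+3}R(\theta-1)-(\theta-R+a+1)\Big)\tau_g .$$
The coefficient of $\tau_g$ decreases in $\theta$, and at $\theta=R$ it equals $2-(a+3)/R\ge1$. Some term of the sum is therefore at least $\tau_g/N$. This justifies both the choice of children and rule 4.

*Rule 3 can be carried out.* Let $w$ be a tied port, and consider the helpers opposite to it. This set is fixed during the current window. Each helper has just been charged for at least four windows. By (6), its queue with $w$ therefore started the window with at least $\tau/(CN)$ cells.

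During the window, a helper's queues are served only by rules 3 and 4. Rule 4 leaves at least $\tau/N-1$ cells in any queue it uses. So if a helper's queue with $w$ is now empty, rule 3 has used that queue at least $\tau/(CN)-1$ times in this window.

At most one cell marked before the window can tie $w$ during it. By regularity, at most $2Ck\tau/N$ cells arrive between $w$ and the bank during the window. Each mark lasts at most $2n$ rounds, so the number of uses of rule 3 at $w$ is at most
$$2n\Big(1+\frac{2Ck\tau}N\Big)\le5C^2nk\Big(\frac\tau{CN}-1\Big),$$
where the inequality holds for large $\tau$. Hence at most $5C^2nk$ helpers have an empty queue with $w$. Fewer than $2nk$ have been matched to other tied ports in this round. Since $b_m=7C^2nk$, a suitable helper remains. ∎

Next we compare what the bank gains in a cycle with what it spends.

**Lemma 4.** *If $\tau$ is sufficiently large, the expected change in $\Phi$ over a main cycle, given any past, is at least $\gamma T$.*

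*Proof.* Call a guard with share $a$ *short* in a frame if the frame ends without abandonment and the guard has received fewer than $an/R$ eligible cells in it. We first bound the probability of this event.

Let $Z$ be the number of eligible cells the guard receives at the end of one slot, and condition on a past without abandonment.

- For an input guard, condition also on the arrivals examined before its own. Then $Z$ is a Bernoulli variable.
- For an output guard, $Z$ is a sum of independent Bernoulli variables, one for each free input. This is because a free input can become tied only through its own arrival.

In both cases the mean is at least $s(a+4)/R$, by (5). So for $\xi>0$,
$$E[e^{-\xi Z}\mid\text{past}]\le\exp\Big(-(1-e^{-\xi})\frac{s(a+4)}R\Big).$$
At least $n/s-1$ slots end in the frame. Since $s<2$ and $n\ge R$, we have $(n-s)(a+4)/R\ge\mu:=(a+2)n/R$. Multiply the conditional bounds, on the event of no abandonment, and apply Markov's inequality with $\xi=2/R$. As $\mu\le n$,
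$$P(\text{short})\le\exp\Big(\xi\frac{an}R-\Big(\xi-\frac{\xi^2}2\Big)\mu\Big)\le e^{-2n/R^2}.$$

Let $F$ be the sum of the duty lengths $an/R$ over all pairs of a guard and a frame in which it is short. The duty lengths of all guards sum to at most $kn$, and there are at most $T/n$ frames. By (3),
$$E[F]\le kTe^{-2n/R^2}\le\gamma T .$$

Now suppose the cycle is regular, so that it is not abandoned. We count departures from bank queues in three groups.

1. In the first $t_{m+1}+n\le2t_{m+1}$ rounds there are at most $2kt_{m+1}\le T$ departures.
2. At most $2\sigma T=8R^2T$ departures involve an end of a seed.
3. Any other departure is from a queue joining two guards. One of them is on duty and was not matched by rule 2, so it was short in the previous frame. There are at most $F$ such departures.

By (3), the total is at most $\gamma T+F$. On the other hand, each bank queue receives at least $T/(2CN)$ cells. Each sub-block in the definition of $\Phi$ has $(k-\sigma)^2\ge k^2/4$ queues, so it receives at least $4\gamma T$ cells. Thus $\Delta\Phi\ge3\gamma T-F$ in a regular cycle.

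In every cycle, $|\Delta\Phi|\le kT$. Therefore
$$E[\Delta\Phi]\ge3\gamma T-\gamma T-\frac\gamma{4k}(3\gamma+k)T\ge\gamma T. \qquad ∎$$

We can now prove the instability result.

**Theorem 5.** *For each integer $C\ge1$ and each $0<\delta<1$ there are $N_0$ and $c>0$, depending only on $C$ and $\delta$, with the following property. For any admissible Bernoulli traffic satisfying (1) with $N\ge N_0$, there is a deterministic maximal matching policy such that, from every initial state,*
$$\liminf_{t\to\infty}\frac{|X(t)|}t\ge cN\qquad\text{almost surely.}$$
*For fixed $C$, one may take $N_0=O\big(\delta^{-12}\log^2(2/\delta)\big)$.*

*Proof.* It remains to define the policy in a cycle that starts with $\Phi<H:=k^2T$. Assign two inputs outside the bank to each bank output, using $2k$ distinct inputs. In each round, match each bank output to one of its assigned inputs whenever possible, and then extend to a maximal matching.

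Consider the event that, in every slot ending in the cycle, each assigned input receives a cell for its output, and each bank input receives a cell for the next bank output in cyclic order. Its probability is at least $(CN)^{-3kT}$. A slot has at most two rounds, so on this event no bank queue is served after the first two rounds. Meanwhile each bank queue receives at least $\lfloor(T/2-1)/k\rfloor$ cells. For large $\tau$, it follows that $\Delta\Phi\ge1$.

Let $\Phi_\ell$ be the value of $\Phi$ after $\ell$ cycles. Its increments are bounded by $kT$, and by Lemma 4 they have conditional mean at least $\gamma T$ when $\Phi_\ell\ge H$. Together with the preceding paragraph, this gives an $\eta>0$ such that every cycle increases $\Phi$ by at least 1 with conditional probability at least $\eta$.

By the Azuma–Hoeffding inequality and a union bound over time, there is an integer $H'$ such that, after any history with $\Phi_\ell\ge H'$, the sequence stays at or above $H$ forever with probability at least $1/2$. So after any history, the conditional probability that all but finitely many cycles are main cycles is at least $\eta^{H'}/2$. By Lévy's zero-one law, this event has probability one.

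The strong law for martingales with bounded increments now gives $\liminf\Phi_\ell/\ell\ge\gamma T$ almost surely. Since $|X|\ge\Phi$, and $\Phi$ changes by at most $kT$ within a cycle, we obtain $\liminf|X(t)|/t\ge\gamma\ge cN$.

Finally, for fixed $C$ we have $n=O(R^2\log R)$ and $N_0=O(R^8n^2)$, which gives the stated size. ∎

This policy uses memory, whereas in [2] the schedule depends only on the queue lengths. A standard dynamic programming argument, as in [12], shows that memory is not needed for instability. If $s=u/u'$ with $u,u'$ positive integers, the pattern of rounds and slots repeats every $u$ rounds. We call $t\bmod u$ the *phase*. For $s=1$ there is only one phase.

**Lemma 6.** *Under the assumptions of Theorem 5, suppose that $s$ is rational. Then there is a deterministic maximal matching policy, depending only on $X(t)$ and the phase, under which $|X(t)|\to\infty$ almost surely from every initial state. In particular, it is unstable.*

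*Proof.* Take the queue lengths and the phase as the state, and let $\mathcal E$ be the set of states with $X=0$. Let $f_\ell(z)$ be the largest probability, over all maximal matching policies, of avoiding $\mathcal E$ at times $0,\dots,\ell$ when starting from $z$. These functions decrease to a limit $f$, which vanishes on $\mathcal E$.

Each state has finitely many maximal matchings and finitely many successors. We may therefore pass to the limit in the recursion for $f_\ell$, obtaining
$$f(z)=\max_M E[f(\text{next state})\mid z,M],\qquad z\notin\mathcal E .$$
Choose a maximizing matching in each state. For the resulting Markov chain stopped at $\mathcal E$, the value of $f$ is a martingale in $[0,1]$. Hence the chain started at $z$ avoids $\mathcal E$ forever with probability at least $f(z)$.

The policy of Theorem 5, started empty, almost surely visits $\mathcal E$ for a last time. So some transition $z_0\to z_1$ of positive probability has $z_0\in\mathcal E$ and $f(z_1)>0$. Transitions out of an empty state do not depend on the policy. Thus $z_0$ is transient for our chain.

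Every state leads to $z_0$, because a long run without arrivals has positive probability and empties the inputs. Hence every state is transient, and $|X(t)|\to\infty$ almost surely. Fatou's lemma gives $E|X(t)|\to\infty$. ∎

We now combine these results for uniform traffic.

**Theorem 7.** *Let $s\ge1$ and $0<\lambda<1$. Under uniform Bernoulli traffic with load $\lambda$, every maximal matching policy is stable for every $N$ if and only if $\lambda\le s/2$. Moreover, for fixed $1\le s<2$ and large $N$,*
$$\frac s2+\frac s{4N-2}\ \le\ \lambda^*(N,s)\ \le\ \frac s2+O\big(N^{-1/12}(\log N)^{1/6}\big).$$
*For rational $s$, both statements remain true when policies are restricted to deterministic functions of the queue lengths and the phase.*

*Proof.* Lemma 1 applies whenever $\lambda(2-1/N)<s$. This gives stability for $\lambda\le s/2$, and also the lower bound on $\lambda^*$.

If $\lambda=(1+\delta)s/2<1$ with $\delta>0$, then (1) holds with $C=2$. Theorem 5 gives an unstable policy for all $N\ge N_0$. For large $N$, this condition holds with $\delta=KN^{-1/12}(\log N)^{1/6}$ and a sufficiently large constant $K$, which gives the upper bound. The last statement follows from Lemma 6. ∎

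An output queued switch has finite average backlog at every load below 1. Thus for $1\le s<2$, $s/2<\lambda<1$ and large $N$, the worst-case value of the backlog ratio studied in [2, 11] is infinite.

## 4 Conclusions

We have shown that uniform and independent arrivals do not reduce the speedup needed to make all maximal matching policies stable in large switches. Any guarantee that holds at a fixed speedup below 2, for all admissible loads and all switch sizes, must use some property of the scheduler beyond maximality.

The construction needs very large switches and very long queues, and we have not tried to optimize either. The exact rate at which $\lambda^*(N,s)$ approaches $s/2$ remains open. It is also open whether a greedy scheduler with a fixed priority order can be unstable at loads approaching this limit.
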